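# LARGE DEVIATIONS OF ACCELERATED STOCHASTIC APPROXIMATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** The probability that the multidimensional Kesten algorithm misses the root by a fixed amount after $t$ steps is estimated. The gain is inversely proportional to the number of reversals. The field is assumed stable, regular at infinity, and of growth $|x|^\beta$, $0\le\beta<1$. The disturbances obey two-sided bounds of Gaussian type, with squared signal-to-noise ratio of order $|x|^\theta$, $\theta>0$. The logarithm of the error probability is then of exact order $-t^\kappa$, where $\kappa=\min\{1,(1+\theta-\beta)/(2-2\beta)\}$. For additive Gaussian noise and $0<\beta<1$, the decay is exponential if and only if $\beta\ge1/3$. Under the same assumptions, no bounded deterministic gain sequence with divergent sum gives exponential decay for the unaveraged iterates. Under additional local conditions, the normal limit describes the whole range of moderate deviations exactly when $\kappa=1$.

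**Key words.** stochastic approximation, Kesten's rule, large deviations, moderate deviations

**AMS subject classifications.** 62L20, 60F10

## 1. Introduction

A zero $x^*$ of a vector field $\varphi:R^N\to R^N$ is to be located from noisy values of the field. Stochastic approximation (SA) [14] does this by the recursion

$$x_t=x_{t-1}-\gamma_ty_t,\qquad y_t=\varphi(x_{t-1})+\xi_t. \tag{1}$$

The usual gain $\gamma_t$ is proportional to $1/t$. Kesten [10] replaced $t$ by the number of reversals of direction. In the multidimensional form due to Delyon and Juditsky [5], the rule reads

$$\gamma_t=\gamma/s_t,\qquad s_1=1,\qquad s_{t+1}=s_t+\chi_t,\qquad \chi_t=I(y_t^Ty_{t-1}<0). \tag{2}$$

It is shown in [5] that $x_t\to x^*$, that $s_t/t$ tends to a constant $1/\zeta$, and that $\sqrt t(x_t-x^*)$ has the same normal limit as under the deterministic gain $\gamma\zeta/t$. Cruz [4] extended these results to more general counters. Thus the acceleration leaves no trace in the limit theorems. Yet it is plain in the simulations of [5], where the field grows like $|x|^{1/2}$. Is there an asymptotic sense in which (2) is better than every deterministic gain, and for which fields?

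We answer this question through the error probability. Call a procedure *exponentially consistent* if for each $\epsilon>0$ there is $c>0$ with $P(|x_t-x^*|\ge\epsilon)\le e^{-ct}$ for all large $t$. We consider stable fields of growth $|x|^\beta$, $0\le\beta<1$. The noise is sub-Gaussian, and it can turn an observation at $x$ in any direction with probability at least $\exp(-K(1+|x|)^\theta)$. Under the precise assumptions of §2, Kesten's algorithm is exponentially consistent if and only if

$$\beta+\theta\ge1, \tag{3}$$

whereas (1) with bounded deterministic gains of divergent sum never is. For additive Gaussian noise $\theta=2\beta$, and (3) becomes $\beta\ge1/3$.

Informally, a reversal at distance $R$ from the root has probability about $\exp(-R^\theta)$, and it delays the return by about $R^{1-\beta}$ steps. Condition (3) says that the cost of a reversal is at least proportional to the delay it causes.

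Deviations of SA with deterministic gains have a long history. The scalar case was studied by Woodroofe [15] and by Komlós and Révész [11], and pathwise estimates were obtained in [7] and [9]. Chen, Maguluri, and Zubeldia [3] proved sub-Gaussian bounds for contractions with additive noise, and showed that multiplicative noise can produce heavier tails; see also [1] and, for nonconvex problems, [2]. A contraction supplies a restoring force of linear growth, which is absent here. For gains driven by inner products, Pesme, Dieuleveut, and Flammarion [12] showed that Pflug's related test fails to detect stationarity. We know of no earlier large deviation estimate for (2).

The exact order of the logarithm of the error probability is found in §2. In §3 we determine when the normal limit of [5] describes all moderate deviations. Other gain sequences are treated in §4. Section 5 applies the results to the test problem of [5] and to quantile estimation.

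## 2. Error probability of Kesten's algorithm

We move the origin to $x^*$ and write $\langle x\rangle=1+|x|$. The point $x_0$ is nonrandom, and so is the vector $y_0\ne0$ needed to start (2). Let $\mathcal F_t=\sigma(\xi_1,\dots,\xi_t)$. Given $\mathcal F_{t-1}$, the disturbance $\xi_t$ has a law $P_x$ that depends only on $x=x_{t-1}$. Under $P_x$ we write $y=\varphi(x)+\xi$. Fix $0\le\beta<1$, $\theta>0$, and $K_0\ge1$.

ASSUMPTION 1. The field is continuous, $\varphi(0)=0$, and $|\varphi(x)|\le K_0\langle x\rangle^\beta$. There is a $C^2$ function $V$ with bounded Hessian such that $V(0)=0$, $V(x)\ge|x|^2/K_0$, and

$$\varphi(x)^T\nabla V(x)>0\ \text{ for }x\ne0,\qquad \varphi(x)^T\nabla V(x)\ge|x|^{1+\beta}/K_0\ \text{ for }|x|\ge1.$$

For every $L>0$,

$$\sup_{|z|\le L|x|^\beta}|\varphi(x+z)-\varphi(x)|=o(|x|^\beta)\quad\text{as }|x|\to\infty.$$

ASSUMPTION 2. $E_x\xi=0$ and $E_x\exp(|\xi|^2/\sigma(x)^2)\le2$, where $\sigma(x)=K_0\langle x\rangle^{\beta-\theta/2}$.

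For a unit vector $v$, say that an observation $y$ made at $x$ is *of type $v$* if its angle with $v$ is at most $\pi/6$ and $K_0^{-1}\le|y|\langle x\rangle^{-\beta}\le K_0$.

ASSUMPTION 3. For all $x$ and all unit vectors $v$, $P_x(y=0)=0$ and

$$P_x(y\text{ is of type }v)\ge\exp(-K_0\langle x\rangle^\theta).$$

*Comment.* Let $\beta>0$. The last condition of Assumption 1 holds if the Jacobian of $\varphi$ tends to zero at infinity. Independent disturbances with a fixed nondegenerate centered Gaussian law satisfy Assumptions 2 and 3 with $\theta=2\beta$. Indeed, the observations of type $v$ fill a set containing a ball of radius $c\langle x\rangle^\beta$, on which the density is at least $\exp(-K\langle x\rangle^{2\beta})$. Assumption 3 excludes bounded noise when $\beta>0$. An example with $\beta=0$ is given in §5.

THEOREM 1. *Let Assumptions 1–3 hold, let $\gamma>0$ and $\epsilon>0$, and put*

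$$\kappa=\min\Big\{1,\ \frac{1+\theta-\beta}{2(1-\beta)}\Big\}.$$

*For every $x_0$ there are $c,K>0$ such that, for all large $t$, the process (1), (2) satisfies*

$$e^{-Kt^\kappa}\le P(|x_t|\ge\epsilon)\le P\Big(\sup_{u\ge t}|x_u|\ge\epsilon\Big)\le e^{-ct^\kappa}. \tag{4}$$

*Thus it is exponentially consistent if and only if $\beta+\theta\ge1$. In that case there are $c,K>0$ such that, for all $t$ and all $x_0$,*

$$P\Big(\sup_{u\ge t}|x_u|\ge\epsilon\Big)\le\exp\big(K\langle x_0\rangle^{1-\beta}-ct\big). \tag{5}$$

*Comment.* The theorem needs no restriction on $\gamma$ and no condition on $\varphi'(0)$. By (5), the initial error is forgotten after $O(\langle x_0\rangle^{1-\beta})$ steps. With the gain $\gamma/t$, Lemma 5 below shows that this takes at least $\exp(c|x_0|^{1-\beta})$ steps. We do not identify the best constants in (4) for fixed $\epsilon$. Their limit as $\epsilon\to0$ is found in §3, under (3) and a local condition.

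*Proof of Theorem 1.* The letters $c$ and $K$ stand for positive constants that may change from line to line. In Lemmas 1–3 they do not depend on $x_0$. Gains are called *admissible* if $\gamma_t$ is $\mathcal F_{t-1}$-measurable and $0<\gamma_t\le\gamma$.

The upper bounds come from an exponential drift argument of the kind used by Hajek [8]. The test function is essentially the counter multiplied by the travel time to the root. For the lower bound we prescribe the types of the observations. Opposite cones were used in [4, Lemma 4] to show that the counter can be driven upward.

We first record some elementary bounds. Put $\varrho=(1+V)^{1/2}$. Since $|\nabla V(x)|\le K|x|$,

$$c\langle x\rangle\le\varrho\le K\langle x\rangle,\qquad|\nabla\varrho|\le K,\qquad|\nabla^2\varrho|\le K/\langle x\rangle.$$

For each $r>1$ we have $\varphi^T\nabla\varrho\ge c(r)\varrho^\beta$ on $\{\varrho\ge r\}$. Also $|\varphi(x)|\ge c_1\langle x\rangle^\beta$ for $|x|\ge1$ and some $c_1>0$.

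Let $0\le\alpha<1$, and suppose that the derivatives of a $C^2$ function $h$ of orders $j=0,1,2$ are $O(\langle x\rangle^{1-\alpha-j})$. Then for all $x$ and $z$,

$$\begin{aligned}|h(x+z)-h(x)|&\le K|z|\langle x\rangle^{-\alpha},\\ |h(x+z)-h(x)-z^T\nabla h(x)|&\le K|z|^2\langle x\rangle^{-1-\alpha}.\end{aligned} \tag{6}$$

For $|z|\le\langle x\rangle/2$ this is Taylor's formula. Otherwise each term on the left is separately of the required size.

Assumption 2 gives the standard sub-Gaussian estimates

$$E_xe^{v^T\xi}\le e^{K\sigma(x)^2|v|^2}\quad(v\in R^N),\qquad E_xe^{a|\xi|^2}\le e^{a\sigma(x)^2}\quad(0\le a\le\sigma(x)^{-2}). \tag{7}$$

It also shows that every exponential moment of $w=|y|\langle x\rangle^{-\beta}$ is bounded uniformly in $x$.

LEMMA 1. (i) *For every $R$ there is $p(R)>0$ such that $P(\chi_{t+1}=1|\mathcal F_t)\ge p(R)$ on $\{|x_t|\le R\}$.*

(ii) *There are $R_0,\eta>0$ such that the variables $B_0=1$ and*

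$$B_t=I\big(|x_{t-1}|\le R_0\ \text{ or }\ |\xi_t|>\eta\langle x_{t-1}\rangle^\beta\big)$$

*satisfy $\chi_t\le B_{t-1}+B_t$. Moreover, $P(B_{t+1}=1|\mathcal F_t)=\psi(x_t)$, where $\psi(x)\le K\exp(-c\langle x\rangle^\theta)$.*

*Proof.* An observation of type $-y_t/|y_t|$ produces a reversal. This gives (i).

For (ii), take $\eta=c_1/8$. Suppose that $B_{t-1}=B_t=0$, and write $x=x_{t-2}$, $x'=x_{t-1}$. Then $|x'-x|\le K\langle x\rangle^\beta$. If $R_0$ is large, it follows that $\langle x'\rangle\le2\langle x\rangle$ and $|\varphi(x')-\varphi(x)|\le\eta\langle x\rangle^\beta$. Hence $y_{t-1}$ and $y_t$ are both within $3\eta\langle x\rangle^\beta\le|\varphi(x)|/2$ of $\varphi(x)$. Their angle is at most $\pi/3$, so $\chi_t=0$. The bound on $\psi$ follows from Assumption 2 and Markov's inequality. □

LEMMA 2. *There are $\delta,\lambda_0,K>0$ and an adapted sequence $(W_t)$ such that $W_0\le K\langle x_0\rangle^{1-\beta}$, $W_t\ge-K$ whenever $|x_t|\ge\epsilon$, and*

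$$E\big(e^{\lambda(W_{t+1}-W_t)}\,|\,\mathcal F_t\big)\le e^{-\lambda\delta}\quad\text{whenever}\quad0<\lambda\le\lambda_0\min\{1,\langle x_t\rangle^{\beta+\theta-1}\}. \tag{8}$$

*Proof.* Choose $1<r_0<r_1$ so that $\varrho(x)\ge r_1$ for $|x|\ge\epsilon$. Let $f(r)=\exp(-L/(r-r_0))$ for $r>r_0$, and $f(r)=0$ otherwise. Put

$$U=\varrho^{1-\beta}f(\varrho),\qquad b=r_1^{1-\beta}f(r_1),\qquad D=\gamma\varphi^T\nabla U.$$

Differentiation gives $D\ge c_2(\varrho^{\beta-1}+L\varrho^{-2})U$, with $c_2>0$ independent of $L$. Since $\psi\le K\varrho^{-2}$, we can fix $L$ so large that

$$D-2\psi U\ge c_2f(\varrho)\ge0. \tag{9}$$

The function $U$ satisfies (6) with $\alpha=\beta$. For a number $H>0$ and an integer $n_0$ to be chosen, define

$$W_t=(s_{t+1}+B_t)\,U(x_t)-b\,s_{t+1}-H\min(s_{t+1},n_0).$$

Then $W_0\le2U(x_0)$. If $|x_t|\ge\epsilon$, then $U(x_t)\ge b$, and so $W_t\ge-Hn_0$.

Fix $t$ and condition on $\mathcal F_t$. Write $x=x_t$, $n=s_{t+1}$, and $m=n+B_t$, so that $n\le m\le2n$. Write also $y=y_{t+1}$, $x'=x-\gamma y/n$, $B=B_{t+1}$, and $\chi=\chi_{t+1}$. By Lemma 1, $s_{t+2}+B\le m+2B$. Therefore $W_{t+1}-W_t\le X+Z$, where

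$$X=(m+2B)\big(U(x')-U(x)\big)-\big(b+HI(n<n_0)\big)\chi,\qquad Z=2BU(x).$$

By (6), $|U(x')-U(x)|\le Kw/n$. Using (6) again, and then the Cauchy–Schwarz inequality, we get

$$\begin{aligned}E\,m\big(U(x')-U(x)\big)&\le-D(x)+K\langle x\rangle^{\beta-1}/n,\\ E\,2B|U(x')-U(x)|&\le K\psi(x)^{1/2}/n\le K\langle x\rangle^{\beta-1}/n.\end{aligned}$$

Together with (9), this yields

$$E(X+Z)\le-c_2f(\varrho(x))-\big(b+HI(n<n_0)\big)P(\chi=1)+K_1\langle x\rangle^{\beta-1}/n,$$

where $K_1$ does not depend on $H$ or $n_0$.

There is $\delta>0$ such that $c_2f(\varrho(x))+bP(\chi=1)\ge3\delta$ always. For $\varrho(x)\ge r_1$ use the first term, and for $\varrho(x)<r_1$ use Lemma 1(i). Choose $n_0$ and $R_1$ so that $K_1\langle x\rangle^{\beta-1}/n\le\delta$ if $n\ge n_0$ or $|x|>R_1$. The remaining case is covered by taking $H=K_1/p(R_1)$. Thus

$$E(X+Z)\le-2\delta.$$

Since $|X|\le K(1+w)$, we have $E(1+|X|)^4e^{2\lambda|X|}\le K$ for $\lambda\le1$. If $\lambda$ is as in (8) and $\lambda_0$ is small, then also

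$$E(1+Z)^4e^{2\lambda Z}\le1+K\langle x\rangle^4\exp\big(K\lambda\langle x\rangle^{1-\beta}-c\langle x\rangle^\theta\big)\le K.$$

The inequality $e^v\le1+v+v^2e^{|v|}$ and the Cauchy–Schwarz inequality now give $Ee^{\lambda(X+Z)}\le1-2\lambda\delta+K\lambda^2$. Decreasing $\lambda_0$, we obtain (8). □

LEMMA 3. *Suppose that $q=1+\theta-\beta\le2$. For any admissible gains, all large $R$, and $\varrho(x_0)<R$,*

$$P\Big(\max_{u\le t}\varrho(x_u)\ge2R\Big)\le3t\,e^{-cR^q}.$$

*Proof.* Let $R\le\varrho(x)<2R$ and $0<g\le\gamma$. By (6) with $\alpha=0$,

$$\varrho(x-gy)-\varrho(x)\le-cgR^\beta-g\xi^T\nabla\varrho(x)+Kg^2(R^{2\beta}+|\xi|^2)/R.$$

Take $\lambda=\lambda_1R^{\theta-\beta}$, so that $\lambda\sigma(x)^2\le K\lambda_1R^\beta$. By (7) and the Cauchy–Schwarz inequality,

$$\log E_xe^{\lambda(\varrho(x-gy)-\varrho(x))}\le\lambda gR^\beta\big(-c+K\lambda_1+KR^{\beta-1}\big)\le0$$

for small $\lambda_1$ and large $R$. So $e^{\lambda\varrho}$ is a supermartingale until the process leaves the layer $R\le\varrho<2R$. From a point with $R\le\varrho<3R/2$, the probability of reaching $\varrho\ge2R$ before $\varrho<R$ is thus at most $e^{-\lambda R/2}=e^{-\lambda_1R^q/2}$.

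A single step from $\varrho<R$ to $\varrho\ge3R/2$ requires $|\xi|\ge cR$. By Assumption 2, its probability is at most

$$2\exp\big(-c\min\{R^2,R^{2-2\beta+\theta}\}\big)\le2e^{-cR^q}.$$

Sum these two bounds over the possible times of the last visit to $\{\varrho<R\}$ before the level $2R$ is reached. □

We can now prove the upper bounds. If $\beta+\theta\ge1$, then $\exp(\lambda_0(W_t+\delta t))$ is a positive supermartingale, and its maximal inequality gives (5).

If $\beta+\theta<1$, then $q<2$. Let $R=t^{1/(2-2\beta)}$, and stop the process when $\varrho$ first reaches $2R$. Before that time (8) holds with $\lambda=cR^{\beta+\theta-1}$. Hence

$$P(|x_t|\ge\epsilon)\le Ke^{-\lambda\delta t}+3te^{-cR^q}.$$

Both $\lambda t$ and $R^q$ are of order $t^\kappa$. Summing this estimate over all later times gives the upper bound in (4).

The next three lemmas hold for any admissible gains. Put $\Gamma_u=\gamma_1+\dots+\gamma_u$.

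LEMMA 4. *If $y_1,\dots,y_u$ are all of the same type $e$, then $c\Gamma_u\le\langle x_u\rangle^{1-\beta}\le K(1+\Gamma_u)$.*

*Proof.* By concavity, $\langle x_i\rangle^{1-\beta}\le\langle x_{i-1}\rangle^{1-\beta}+K_0\gamma_i$, which gives the upper bound. Put $d_i=1+e^T(x_0-x_i)$. Then $1\le d_i\le\langle x_0\rangle\langle x_i\rangle$, so $d_i\ge d_{i-1}+c\gamma_id_{i-1}^\beta$. Since the gains are bounded, $d_i^{1-\beta}\ge d_{i-1}^{1-\beta}+c\gamma_i$. This gives the lower bound. □

LEMMA 5. *There is $c_*>0$ with the following property. Suppose that, given $\mathcal F_u$, we have $|x_u|\ge1$ and $\Gamma_t-\Gamma_u\le c_*|x_u|^{1-\beta}$ almost surely. Then, with conditional probability at least $3/4$,*

$$|x_i-x_u|\le|x_u|/2\quad\text{for all }u\le i\le t.$$

*Proof.* Let $\tau$ be the first time after $u$ at which the inequality fails. For $u<i\le\tau$ we have $E(|y_i|\,|\mathcal F_{i-1})\le K|x_u|^\beta$. The expected length of the path between times $u$ and $\min(t,\tau)$ is therefore at most $Kc_*|x_u|$. Apply Markov's inequality. □

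LEMMA 6. *There are $\Lambda,K>0$ such that $P(|x_t|\ge\epsilon)\ge e^{-Km}$ whenever $\Gamma_t-\Gamma_{t-m}\ge\Lambda$ almost surely.*

*Proof.* Choose $K_2$ so that $P_x(w\le K_2)\ge1/2$ for all $x$. Choose $R\ge\epsilon$ so that $\gamma K_2\langle x\rangle^\beta\le|x|/2$ for $|x|>2R$. At each of the last $m$ steps impose one requirement, depending on the current point $x$.

If $|x|\le2R$, require type $-x/|x|$, or any fixed type if $x=0$. The norm then increases by at least $\gamma_i/(2K_0)$. If $|x|>2R$, require $w\le K_2$. The norm then stays above $R$.

Each requirement has conditional probability at least $e^{-K}$. With $\Lambda=2K_0R$, they force $|x_t|\ge R$. □

Since $s_i\le i$, we have $\Gamma_t\ge\gamma\log t$. Lemma 6 with $m=t$ gives the lower bound in (4) when $\kappa=1$.

Now let $\kappa<1$. Put $m=\lceil\sqrt t\,\rceil$ and $e=y_0/|y_0|$. Require the first $m$ observations to be of type $e$. No reversal occurs, so the gain stays equal to $\gamma$. By Lemma 4, $R=|x_m|$ is of exact order $m^{1/(1-\beta)}$.

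Require the next $Mm$ observations to be of types $-e,e,-e,\dots$, where $M$ is a fixed integer. Each of them is a reversal, and the $j$th is used with gain $\gamma/j$. As long as $|x|\le2R$, the displacement during this stage is at most $KR^\beta(1+\log(Mm))$, which is less than $R/2$ for large $t$. At time $u=(M+1)m$ we therefore have $|x_u|\ge R/2$, and

$$\Gamma_t-\Gamma_u\le\frac{\gamma t}{Mm}\le\frac{\gamma m}{M}\le c_*|x_u|^{1-\beta}$$

if $M$ is large. By Lemma 5, $|x_t|\ge R/4\ge\epsilon$ with conditional probability at least $3/4$.

By Assumption 3, each of the $(M+1)m$ requirements has conditional probability at least $\exp(-Km^{\theta/(1-\beta)})$. Hence

$$P(|x_t|\ge\epsilon)\ge\tfrac34\exp\big(-Km^{1+\theta/(1-\beta)}\big)\ge e^{-Kt^\kappa}.\qquad\square$$

## 3. Range of the normal approximation

We now ask how far into the tail the normal limit of [5] remains accurate on the logarithmic scale.

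ASSUMPTION 4. The field is differentiable at $0$, and $P_x\to P_0$ weakly as $x\to0$. For independent $\xi,\xi'$ with law $P_0$, $P(\xi^T\xi'=0)=0$. With $1/\zeta=P(\xi^T\xi'<0)$, all eigenvalues of $G=\gamma\zeta\varphi'(0)$ have real part greater than $1/2$.

By Assumption 3, $\zeta$ is finite and $S=E_0\xi\xi^T$ is positive definite. The limit covariance of [5] is the positive definite solution $\Sigma$ of

$$(G-I/2)\Sigma+\Sigma(G-I/2)^T=(\gamma\zeta)^2S.$$

Let $\lambda_\Sigma$ be its largest eigenvalue.

THEOREM 2. *Let Assumptions 1–4 hold, and let $z_t\to\infty$ with $z_t=o(\sqrt t)$.*

(i) *If $\beta+\theta\ge1$, then $\sqrt t\,x_t/z_t$ satisfies the large deviation principle with speed $z_t^2$ and rate function $\frac12v^T\Sigma^{-1}v$. In particular,*

$$z_t^{-2}\log P(\sqrt t\,|x_t|\ge z_t)\to-1/(2\lambda_\Sigma). \tag{10}$$

(ii) *If $\beta+\theta<1$ and $z_t^2/t^\kappa\to\infty$, the left side of (10) tends to zero.*

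*Comment.* Since (10) holds for every such sequence $(z_t)$, a diagonal argument gives, in case (i),

$$\lim_{\epsilon\to0}\ \limsup_{t\to\infty}\Big|\frac{\log P(|x_t|\ge\epsilon)}{t\epsilon^2}+\frac1{2\lambda_\Sigma}\Big|=0. \tag{11}$$

*Proof.* Part (ii) follows from the lower bound in (4) with $\epsilon=1$. For (i) we compare $x_t$ with a linear process, as in [5, §3]. The comparison now has to hold outside an exponentially small event.

LEMMA 7. *For $\eta>0$, let $\tau$ be the first $u\ge k$ with $|x_u|>\eta$ or $|(u+1)\gamma_{u+1}-\gamma\zeta|>\eta$. Then $P(\tau<\infty)\le Ke^{-ck}$, with $c,K$ depending on $\eta$.*

*Proof.* In view of (5), it suffices to show that $P(|s_u/u-1/\zeta|>5\delta)\le Ke^{-cu}$ for each small $\delta>0$.

Given $\mathcal F_{i-1}$, the law of $(y_i,y_{i+1})$ is determined by $(x_{i-1},\gamma_i)$. It tends weakly to $P_0\otimes P_0$ as $(x_{i-1},\gamma_i)\to0$. So there is $0<\epsilon\le1$ such that

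$$|E(\chi_{i+1}|\mathcal F_{i-1})-1/\zeta|\le\delta\quad\text{if }|x_{i-1}|\le\epsilon\text{ and }\gamma_i\le\epsilon. \tag{12}$$

Outside an event of probability $Ke^{-cu}$, the following three statements hold.

- By (5), $|x_i|\le\epsilon$ for all $i\ge\delta u$.
- By Lemma 1(i) and Azuma's inequality, $s_i\ge cu$ for all $i\ge2\delta u$.
- By Azuma's inequality, applied separately to even and odd indices, $\big|\sum_{1\le i\le u-2}\big(\chi_{i+1}-E(\chi_{i+1}|\mathcal F_{i-1})\big)\big|\le\delta u$.

For large $u$, the first two make (12) applicable to every $i\ge2\delta u$. The third then gives the claim. □

Write $z=z_t$. Fix $1/2<\nu<\nu_1<1$, with $\nu_1$ below the real parts of the eigenvalues of $G$. The matrices $\Phi_{u,i}=\prod_{j=i+1}^u(I-G/j)$ satisfy $|\Phi_{u,i}|\le K(i/u)^{\nu_1}$. Also $\Phi_{u,i}\to a^G$ when $u\to\infty$ and $i/u\to a\in(0,1]$.

Choose integers $k=k_t$ with $k/z^2\to\infty$ so slowly that $(k/t)^\nu=o(z/\sqrt t)$. By Lemma 7, we can let $\eta=\eta_t\to0$ so slowly that

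$$z^{-2}\log P(\tau<\infty)\to-\infty. \tag{13}$$

For $k<u\le\tau$, equation (1) takes the form

$$x_u=(I-G/u)x_{u-1}-u^{-1}\big((\gamma\zeta+e_u)\xi_u+r_u\big), \tag{14}$$

where $e_u=u\gamma_u-\gamma\zeta$ and $r_u=u\gamma_u\varphi(x_{u-1})-Gx_{u-1}$. Here $|e_u|\le\eta$ and $|r_u|\le\omega|x_{u-1}|$, for a nonrandom $\omega=\omega_t\to0$.

Define $\tilde x_u$ by (14), starting from $\tilde x_k=x_kI(\tau>k)$. For $u>\tau$, put $e_u=0$ and $r_u=0$, and replace $\xi_u$ by new independent variables with law $P_0$. Denote the resulting disturbances by $\tilde\xi_u$. Then $\tilde x_t=x_t$ on $\{\tau=\infty\}$, and

$$\tilde x_u=\ell_u+\Phi_{u,k}\tilde x_k-\sum_{i=k+1}^u\frac{\Phi_{u,i}(e_i\tilde\xi_i+r_i)}i,\qquad\ell_u=-\gamma\zeta\sum_{i=k+1}^u\frac{\Phi_{u,i}\tilde\xi_i}i. \tag{15}$$

Let $\|\cdot\|$ be the norm of $L^p$ with $p=z^2$. By (7), the disturbances $\tilde\xi_i$ are conditionally sub-Gaussian with a uniform constant. Since $\sum_{i\le u}|\Phi_{u,i}|^2i^{-2}\le K/u$, we obtain

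$$\|\ell_u\|\le Kz/\sqrt u,\qquad\Big\|\sum_{i=k+1}^u\Phi_{u,i}e_i\tilde\xi_i/i\Big\|\le K\eta z/\sqrt u.$$

Put $a_u=(k/u)^\nu+z/\sqrt u$, and note that $\sum_{i=k+1}^u|\Phi_{u,i}|a_{i-1}/i\le Ka_u$. By (15), the finite number $Q=\max_{k\le u\le t}\|\tilde x_u\|/a_u$ satisfies $Q\le K+K\omega Q$. Hence $Q\le K$ for large $t$, and

$$\|\tilde x_t-\ell_t\|\le K(k/t)^\nu+K(\eta+\omega)a_t=o(z/\sqrt t).$$

Markov's inequality in $L^p$ and (13) give, for every $\delta>0$,

$$z^{-2}\log P\big(\sqrt t\,|x_t-\ell_t|>\delta z\big)\to-\infty.$$

Two sequences related in this way satisfy the same large deviation principle with a good rate function [6, Thm. 4.2.13]. By the Gärtner–Ellis theorem [6, Thm. 2.3.6], it remains to prove that, for every $v$,

$$z^{-2}\log E\exp\big(z\sqrt t\,v^T\ell_t\big)\to\tfrac12v^T\Sigma v. \tag{16}$$

We have $z\sqrt t\,v^T\ell_t=\sum_ih_i^T\tilde\xi_i$, with nonrandom $h_i=-\gamma\zeta z\sqrt t\,\Phi_{t,i}^Tv/i$. These vectors satisfy $\max_i|h_i|\le Kz/\sqrt k\to0$ and $\sum_i|h_i|^2\le Kz^2$.

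By Assumptions 2 and 4, $E_x\xi\xi^T\to S$ as $x\to0$. The logarithm of the conditional expectation of $\exp(h_i^T\tilde\xi_i)$ is therefore $\frac12h_i^TSh_i+o(|h_i|^2)$, uniformly in $i$ and in the past. Finally, dominated convergence gives

$$z^{-2}\sum_{i=k+1}^th_i^TSh_i\to(\gamma\zeta)^2\int_0^1v^Ta^{G-I}S\,a^{G^T-I}v\,da=v^T\Sigma v.$$

Successive conditioning proves (16). □

## 4. Other gain sequences

Below the threshold (3), exponential consistency cannot be restored by another monotone function of the counter. Deterministic gains fail on both sides of the threshold.

THEOREM 3. *Let Assumptions 1–3 hold, let $\epsilon>0$, and let $x_t$ be given by (1). Then*

$$\limsup_{t\to\infty}t^{-1}\log P(|x_t|\ge\epsilon)=0 \tag{17}$$

*in each of the following cases:*

(i) *$\beta+\theta<1$ and $\gamma_t=g(s_t)$, with $s_t$ as in (2) and $g$ positive and nonincreasing;*

(ii) *the gains are deterministic, positive, and bounded, and $\sum\gamma_t=\infty$.*

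*If the disturbances are independent with a fixed nondegenerate Gaussian law, and the gains are deterministic with $0<\gamma_t\le K/t$, then for large $t$*

$$P(|x_t|\ge\epsilon)\ge\exp\big(-K(\log t)^{2/(1-\beta)}\big). \tag{18}$$

*Proof.* (i) Suppose first that $ng(n)$ is bounded. The last construction in the proof of Theorem 1 used only $g(1)>0$ and $g(n)\le K/n$, so it applies again. Otherwise $tg(t)\to\infty$ along a subsequence. Since $\gamma_i\ge g(t)$ for $i\le t$, Lemma 6 applies there with $m=\lceil\Lambda/g(t)\rceil=o(t)$.

(ii) Suppose that $P(|x_t|\ge\epsilon)\le e^{-ct}$ for all large $t$. By Lemma 6 there is $0<a<1$ such that $\Gamma_t-\Gamma_{t-\lceil at\rceil}<\Lambda$ for large $t$. Hence $\Gamma_t\le K\log t$.

Require the first $u$ observations to be of one type, with $u$ large. By Lemma 4, this event has probability at least $\exp(-Ku(\log u)^{\theta/(1-\beta)})$, and on it $|x_u|^{1-\beta}\ge c\Gamma_u$. By Lemma 5 there is $\delta>0$ such that $|x_t|\ge\epsilon$ with conditional probability at least $3/4$, provided that

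$$\Gamma_t\le(1+2\delta)\Gamma_u. \tag{19}$$

Inequality (19) holds with $t=\lceil u^{1+\delta}\rceil$ for infinitely many $u$. Otherwise a sequence $u_{j+1}=\lceil u_j^{1+\delta}\rceil$ with large $u_0$ would satisfy $\Gamma_{u_j}\ge c(1+2\delta)^j$ and $\log u_j\le K(1+\delta)^j$, contrary to $\Gamma_t\le K\log t$. For these values of $u$ we have $u(\log u)^{\theta/(1-\beta)}=o(t)$, which contradicts the supposition.

To prove (18), put $R=M(\log t)^{1/(1-\beta)}$. The event $|x_1|\ge R$ has probability at least $e^{-KR^2}$. Since $\Gamma_t\le K\log t$, Lemma 5 applies from time $1$ if $M$ is large. □

## 5. Examples

**The test problem of [5].** Here $N=2$, the disturbances are standard Gaussian, and

$$\varphi(x)=\frac{\operatorname{diag}(1,8)\,x}{1+\sqrt{|x|}}.$$

Assumptions 1–3 hold with $V=|x|^2$, $\beta=1/2$, and $\theta=1$. Four procedures are simulated in [5]: ordinary SA, Kesten's algorithm with $\gamma=1$, and the averages $\bar x_t=t^{-1}\sum_{i<t}x_i$ (see [13]) for the gains $t^{-0.6}$ and $s_t^{-0.6}$.

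By Theorem 1, Kesten's algorithm is exponentially consistent. Assumption 4 holds with $\zeta=2$ and $\Sigma=\operatorname{diag}(4/3,4/31)$. By (11), the exponent is asymptotic to $3\epsilon^2/8$ as $\epsilon\to0$. For ordinary SA, (18) gives an error probability of at least $\exp(-K\log^4t)$.

The averaged procedures have the smaller limit covariance. Nevertheless, Kesten's unaveraged algorithm is the only one of the four that is exponentially consistent.

PROPOSITION 1. *In this problem, both averaged procedures satisfy $P(|\bar x_t|\ge\epsilon)\ge\exp(-Kt^{0.9})$ for large $t$.*

*Proof.* The first coordinate $a_u$ of $x_u$ obeys

$$a_u=(1-\gamma_ud_u)a_{u-1}-\gamma_u\xi_u^{(1)},\qquad d_u=\big(1+\sqrt{|x_{u-1}|}\big)^{-1},\qquad\gamma_u\le1.$$

Write $a^-=\max(-a,0)$. We produce one long positive excursion and check that the negative parts cannot cancel it.

Let $\gamma_u=u^{-0.6}$ and $R=Mt^{4/9}$. With probability at least $e^{-KR^2}$, the point $x_1$ lies within distance $1$ of $(R,0)$. Condition on such an $x_1$. By Lemma 5, with probability at least $3/4$ we have $a_u\ge R/3$ for $cR^{5/4}$ steps. These steps contribute $cM^{9/4}t$ to $\sum a_u$.

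On the other hand, $E(a_u^-)^2\le E(a_{u-1}^-)^2+\gamma_u^2$, and $\sum\gamma_u^2<\infty$. So $\sum_{u<t}a_u^-\le Kt$ with probability at least $3/4$, where $K$ does not depend on $M$. For large $M$ we get $|\bar x_t|\ge\epsilon$ with conditional probability at least $1/2$. This proves the bound, since $8/9<0.9$.

Now let $\gamma_u=s_u^{-0.6}$, $m=\lceil t^{0.3}\rceil$, and $e=(-1,0)$. Require $m$ observations of type $e$, followed by $m$ observations of types $-e,e,\dots$. In the first stage there is at most one reversal, so $|x_m|$ is of order $m^2$ by Lemma 4. The second stage moves the point by $O(m^{1.4})$. The requirements thus have probability at least $e^{-Km^3}$. On this event $a_u\ge a_0$ up to time $2m$, $a_{2m}\ge0.8|x_{2m}|\ge cm^2$, and all later gains are at most $m^{-0.6}$.

Condition on the first $2m$ steps. By Lemma 5, with probability at least $3/4$ we have $a_u\ge cm^2$ for $cm^{1.6}$ further steps. These contribute at least $ct^{1.08}$ to $\sum a_u$.

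By Lemma 3, with probability $1-o(1)$ the process stays in a ball of radius $Km^2$ up to time $t$. Stop it when it leaves that ball, so that $d_u\ge c/m$ at every step taken. With $\lambda=m^{-0.2}$,

$$E(e^{-\lambda a_u}|\mathcal F_{u-1})=\exp\big(-\lambda(1-\gamma_ud_u)a_{u-1}+\lambda^2\gamma_u^2/2\big).$$

For a large constant $K_3$, this is at most $e^{-\lambda a_{u-1}}$ when $a_{u-1}\le-K_3m^{0.2}$, and at most $e^{K_3+1}$ otherwise. Hence $Ee^{-\lambda a_u}\le Kt$ for the stopped process. By Markov's inequality and a union bound, $a_u^-\le m^{0.2}\log^2t$ for all $u\le t$, with probability $1-o(1)$.

The negative parts therefore sum to $O(t^{1.06}\log^2t)$. So $|\bar x_t|\ge\epsilon$ with conditional probability at least $1/2$, and $m^3\le Kt^{0.9}$ gives the bound. □

**Quantile estimation.** Let $Z_t$ be independent with a continuous distribution function $F$, and let $y_t=I(Z_t\le x_{t-1})-\alpha$, where $0<\alpha<1$. Suppose that $F(x)=\alpha$ only at $x=0$. Suppose also that $-\log F(-r)$ and $-\log(1-F(r))$ are both of exact order $r^\theta$ as $r\to\infty$.

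Assumptions 1–3 then hold with $\beta=0$ and $V=x^2$. For Assumption 2, note that at a large positive $x$ the disturbance has modulus $1-F(x)$, except with probability $1-F(x)$, when its modulus is at most $1$. Negative $x$ is symmetric.

Theorem 1 gives $\kappa=\min\{1,(1+\theta)/2\}$. Within this family, Kesten's algorithm is exponentially consistent exactly when the response curve has exponential or lighter tails. The normal curve ($\theta=2$) lies above the threshold, and the logistic curve ($\theta=1$) lies on it.

For a translate of the standard logistic curve, $\varphi'(0)=\alpha(1-\alpha)$ and $1/\zeta=2\alpha(1-\alpha)$. The single choice $\gamma=2$ then gives $G=1$ and $\Sigma=1/(\alpha(1-\alpha))$ at every level $\alpha$. This is the limit variance of the sample quantile, and by (11) it also governs the exponent of the error probability as $\epsilon\to0$.
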